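\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amsthm,amsfonts,algorithm}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PA}{\mathrm{PA}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\logit}{logit}
\newtheorem{teo}{Theorem}
\newtheorem{definition}[teo]{Definition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{corollary}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}
\title{\bf Omitted causes make logistic regression underdispersed:\\ a sign law for the Pearson risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pearson risk equal to one has been proposed as a criterion for finding the causal parents of a binary target from a single environment. For counts, the criterion rests on the overdispersion created by an omitted cause. A binary variable cannot be overdispersed, so it is unclear what happens to its Pearson risk when a cause is omitted. We study this question in linear Gaussian structural equation models with a logistic target. Omitting a cause pushes the Pearson risk of the maximum likelihood fit strictly \emph{below} one, for all intercepts and effect sizes, provided that the remaining covariates carry some information on the causes. For a given fit, the risk is strictly decreasing in the omitted variance, and therefore identifies it. Descendants of the target contribute an explicit offset. The risk stays below one while this offset is nonnegative and smaller than the omitted variance. It equals one when the two coincide, and for a balanced target it exceeds one thereafter. As a consequence, the parents are generically recovered by $p$ leave-one-out regressions, whereas selecting among all $2^p$ models by Pearson risk and BIC returns the Markov blanket.
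\end{abstract}

\section{Introduction}\label{sec:intro}

Invariant causal prediction finds the direct causes of a target by comparing several environments \citep{peters16}. \citet{polinelli24} proposed a way to work with only one. If the target follows a generalized linear model with known dispersion, the Pearson risk of the causal model is known in advance. They fit every subset of the covariates, keep those whose Pearson risk is compatible with this value, and choose among them by BIC. Their main applications are Poisson and logistic regression.

For a Poisson target, there is a clear reason why a model that misses a cause should fail this test. A mixture of Poisson distributions has a variance larger than its mean, a fact that also drives overdispersion scoring \citep{park18}. For a binary target this reason is absent. A mixture of Bernoulli distributions is Bernoulli, and ungrouped binary data are commonly held to carry no information on dispersion \citep[Section 4.5]{mccullagh89}. The Pearson statistic is known to be a goodness-of-fit statistic with a normal limit under the model \citep{mccullagh85,osius92}, but this says nothing about where it goes when the covariates are the wrong ones. We ask: \emph{on which side of one does the Pearson risk of a non-causal logistic regression fall?}

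Work on omitted covariates in logistic regression has concentrated on the bias of the coefficients \citep{gail84,neuhaus93,matthews14}. With Gaussian covariates, the reduced model is not logistic but is very close to being so \citep{cramer07,muller25}. The usual approximation replaces the logistic link by the probit, and thereby removes the discrepancy on which our question depends. The closest exact results concern measurement error: \citet{kuchenhoff95} and \citet{shklyar15} use the shape of the logistic-normal integral to identify an error variance from the full distribution. We know of no result on the sign of the Pearson risk in this setting.

In causal discovery, the identifiability of mixed continuous and binary systems has been studied through their joint distribution \citep{zeng22,maeda25}. The recent results of \citet{mishra26}, which hold at every parameter value, need three categories when the neighbouring variable has an affine sufficient statistic. \citet{deng26} give finite-sample guarantees for a penalized likelihood over all orderings of a generalized linear graph. These methods use more than one summary of a regression of the target, and do not describe the behaviour of the Pearson risk.

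This paper attaches two numbers to each set $S$ of covariates in a linear Gaussian system with a logistic target. The first is the variance $\tau_S^2$ of the part of the causal predictor that $S$ omits. The second is an offset $\delta_S$, which vanishes if $S$ contains no descendant of the target. Unless $S$ is uninformative about the causal predictor, its Pearson risk $R(S)$ satisfies
\[
R(S)<1\ \text{ if }\ 0\le\delta_S<\tau_S^2,\qquad\quad R(S)=1\ \text{ if }\ \delta_S=\tau_S^2 .
\]
There is no exceptional set and no restriction on the intercept or on the size of the effects. If $\delta_S>\tau_S^2$ and the two classes are equally likely, then $R(S)>1$. For the remaining sets we do not determine the sign, but we characterize when $R(S)=1$ for almost all parameters.

Section~\ref{sec:theory} defines the model, proves these results and derives from them an algorithm for the causal parents. Section~\ref{sec:example} works through a small system and quantifies the size of the effect. Section~\ref{sec:conclusion} lists what remains open.

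\section{Pearson risk of a causal logistic regression}\label{sec:theory}

We first define the model and establish two lemmas on odd convex functions. We then treat a univariate problem, which is the core of the argument, and reduce a general set of covariates to it.

\subsection{Linear Gaussian structural equation model with logistic target}

Write $\sigma(x)=1/(1+e^{-x})$ and $s=2Y-1$. Let $\phi_z$ be the $N(0,z)$ density, with $\phi_0$ the point mass at zero.

\begin{definition}\label{def:model}
The covariates $\bX\in\mathbb R^p$ and the target $Y\in\{0,1\}$ follow a linear Gaussian structural equation model with logistic target if
\[
\bX=\boldsymbol\nu+M\bX+\boldsymbol\lambda Y+\boldsymbol\epsilon,\qquad
Y=\mathbf 1\{\beta_0+\bbeta^\top\bX+\epsilon_Y>0\},
\]
where
\begin{enumerate}
\item the graph given by the nonzero entries of $M$, $\boldsymbol\lambda$ and $\bbeta$ is acyclic;
\item $\boldsymbol\epsilon$ is Gaussian with positive definite covariance, and $\epsilon_Y$ is standard logistic and independent of $\boldsymbol\epsilon$.
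\end{enumerate}
The set of causal parents is $\PA=\{j:\beta_j\ne0\}$.
\end{definition}

The errors of the covariates may be correlated. Solving the equations gives $\bX=\bW+cY$, where $c=(I-M)^{-1}\boldsymbol\lambda$ and $\bW$ is Gaussian with a positive definite covariance $\Sigma$. Only descendants of $Y$ have $c_j\neq0$, so $\beta_jc_j=0$ for all $j$. The causal predictor $\eta=\beta_0+\bbeta^\top\bX$ thus equals $\beta_0+\bbeta^\top\bW$. It has a $N(\alpha,v)$ distribution, say, and $\PP(Y=1\mid\bW)=\sigma(\eta)$.

For $S\subset\{1,\dots,p\}$, put $\langle a,b\rangle=a^\top\Sigma_{SS}b$ and
\[
u=\Sigma_{SS}^{-1}(\Sigma\bbeta)_S,\qquad w=\Sigma_{SS}^{-1}c_S,\qquad
\tau_S^2=v-\langle u,u\rangle,\qquad \delta_S=\langle u,w\rangle .
\]
We drop the subscript when $S$ is clear. The \emph{omitted variance} $\tau^2$ equals $\Var(\eta\mid\bW_S)$, and is zero exactly when $S\supset\PA$. In that case $u=\bbeta_S$, so the \emph{offset} $\delta=u^\top c_S$ is zero too. We call $S$ \emph{informative} if $u\neq0$, that is, if $\bW_S$ is not independent of $\eta$.

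Let $T$ be the linear predictor of the population maximum likelihood logistic regression of $Y$ on $\bX_S$ and an intercept. It exists and is unique, because $\bX_S$ has a positive density in both classes. The Pearson risk of $S$ is
\begin{equation}\label{eq:risk}
R(S)=\E\left[\frac{(Y-\sigma(T))^2}{\sigma'(T)}\right]=\E\, e^{-sT}=1-2\,\E\big[(Y-\sigma(T))\sinh T\big].
\end{equation}
Both identities are checked separately for $Y=0$ and $Y=1$. The first is the link between the Pearson statistic and the exponential loss noted by \citet{friedman00}. By the second, $R(S)=1$ whenever the logistic model is correct.

We need the functions $F_z=\sigma*\phi_z$ and $k_z=\sech(\cdot/2)*\phi_z$. Completing the square gives $F_z(x)=\tfrac12e^{x/2+z/8}k_z(x+z/2)$, a form of the known reflection identity for the logistic-normal integral \citep{pirjol13}. Put
\[
H_{z,\kappa}(x)=\log k_z(x+\kappa/2)-\log k_z(x-\kappa/2).
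\]
Let $\bar\bW=\bW_S-\E\bW_S$ and $\bar\bX=\bar\bW+sc_S/2$, which is a translate of $\bX_S$. Since $\PP(Y=1\mid\bW_S)=F_{\tau^2}(\alpha+u^\top\bar\bW)$, Bayes' rule gives
\begin{equation}\label{eq:odds}
\logit\PP(Y=1\mid\bX_S)=\alpha+(u+w)^\top\bar\bX+H_{\tau^2,\,\tau^2-\delta}(\alpha+u^\top\bar\bX).
\end{equation}
In particular, the model is exactly logistic, and $R(S)=1$, if $u=0$ or $\delta=\tau^2$.

\subsection{Odd convex functions under exponential tilting}

Call a function on a symmetric open interval \emph{right-convex} if it is real-analytic, odd, convex on the positive half and not linear. Examples are $\sinh$ and $-\tanh$. If $f$ is right-convex, then $f(x)/x$ and $f'(x)$ are strictly increasing in $|x|$. Hence $f$ minus an affine function has at most three zeros, and if it changes sign three times, the signs are $-,+,-,+$.

A \emph{smoothing operator} is a finite composition of Gaussian convolutions, multiplications by positive even analytic functions, and substitutions $x\mapsto\gamma x$ with $\gamma>0$. All functions below grow at most exponentially. We use the variation diminishing property of the Gaussian kernel: convolution does not increase the number of sign changes, and if the number is unchanged, so is the order of the signs \citep[Chapter 5]{karlin68}. Every smoothing operator inherits this property. We write $\iota(x)=x$.

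\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item Let $L$ be a smoothing operator. Then $\xi=L\iota/L1$ is odd and $\xi'>0$. If $g$ is right-convex, then $Lg/L1=\tilde g\circ\xi$ with $\tilde g$ right-convex.
\item For $z\ge0$, the functions $F_z''/F_z'$ and $k_z'/k_z$ are strictly decreasing and right-convex.
\item $H_{z,\kappa}=-H_{z,-\kappa}$, and $H_{z,\kappa}$ is right-convex for $\kappa>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Each of the three operations is injective and preserves parity and analyticity. For $\omega>0$, the ratio $(\phi_z*(\omega g))/(\phi_z*\omega)$ at $x$ is the mean of $g(t)$ under a density proportional to $\omega(t)e^{-t^2/2z+xt/z}$. Its derivative is $\Cov(g(t),t)/z$. By induction over the operations, $\xi'>0$. Thus $\tilde g$ is well defined, odd and analytic, and it is not linear because $L$ is injective.

Suppose that $\tilde g''<0$ at some positive point. Then $\tilde g''>0$ at the mirror point, so $\tilde g''$ passes from positive to negative at some $\xi_0$. Subtract from $\tilde g$ a line through $(\xi_0,\tilde g(\xi_0))$ whose slope is slightly below $\tilde g'(\xi_0)$. Near $\xi_0$ the difference takes the signs $+,-,+,-$. So does $L(g-\ell)$ for the corresponding affine $\ell$, which contradicts the variation diminishing property.

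2. Let $k=\sigma'$ or $k=\sech(\cdot/2)$. Then $k'/k$ is a negative multiple of $\tanh(x/2)$, which settles $z=0$. For $z>0$, take $Lg=\phi_z*(kg)$. The function of interest is $f=L(k'/k)/L1$, and it is strictly decreasing by the covariance formula above. Differentiating the Gaussian kernel gives $\xi=x+zf$. By part 1, $x=\xi-z\tilde g(\xi)$ with $\tilde g$ right-convex. So $x$ is an increasing, strictly concave function of $\xi>0$. Its inverse is strictly convex, and so is $f=(\xi-x)/z$ on $x>0$.

3. The function $H_{z,\kappa}$ is odd in both $x$ and $\kappa$. With $f=k_z'/k_z$, its second derivative is $f'(x+\kappa/2)-f'(x-\kappa/2)$. This is positive for $x,\kappa>0$, as $f'$ increases with $|x|$.
\end{proof}

A shape property of $F_z$ of the kind in part 2 underlies the results of \citet{shklyar15}. The next lemma is the main tool. For functions that are convex on the whole line, covariance inequalities of this type hold under any measure \citep{balazs07,bonnefont23}. Our functions are concave on one half-line, and the form of the measure has to make up for this.

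\begin{lemma}\label{lem:cov}
Let $x$ have density $e^{hx}\omega_0(x)$, where $h\ge0$ and $\omega_0$ is even and positive, with all exponential moments finite. Let $\xi$ be odd, continuous and strictly increasing. Let $f$ and $g$ be right-convex, with $f'$ bounded. Define $e=f-A-Bx$ by the conditions $\E e=\E[e\xi]=0$. Then
\[
\E[e\,g(\xi)]>0 .
\]
If moreover $h>0$ and $\xi$ is convex on $(0,\infty)$, then $A<0$.
\end{lemma}
\begin{proof}
The constants $A$ and $B$ are well defined, since $\Cov(x,\xi)>0$. Let $\mu$ be the law of $|x|$, and let $\rho(x)=\tanh(hx)$. For an odd $\psi$ we have $\E\psi=\int\psi\rho\,d\mu$, and
\[
\E[e\psi]=\int\tilde e\,\psi\,d\mu,\qquad \tilde e=f-Bx-A\rho .
\]
On $(0,\infty)$, $\rho$ is nondecreasing and concave, and $\rho/x$ is nonincreasing. We use Chebyshev's inequality for the covariance of two monotone functions.

The map $f\mapsto e$ is linear and annihilates $x$. Moreover,
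\[
f(x)=f'(0)x+\int_0^\infty\sgn(x)(|x|-t)_+\,f''(t)\,dt,
\]
where $f''$ is integrable and positive almost everywhere on $(0,\infty)$. For the first claim it is therefore enough to take $f=\sgn(x)(|x|-t)_+$ with $t>0$.

\emph{Step 1: $\int\tilde e\,d\mu\le0$.} Choose $A^*,B^*$ so that $e^*=\sgn x-A^*-B^*\xi$ is orthogonal to $1$ and $x$. Then $B^*=\Cov(\sgn x,x)/\Cov(\xi,x)>0$. Also
\[
A^*\Cov(x,\xi)=\int\rho\,d\mu\int x\xi\,d\mu-\int\rho\xi\,d\mu\int x\,d\mu\ \ge0,
\]
by Chebyshev's inequality for $\rho/x$ and $\xi$ under $x\,d\mu$. So $\tilde e^*=1-B^*\xi-A^*\rho$ is decreasing on $(0,\infty)$, and $\int\tilde e^*x\,d\mu=0$. As $f/x$ is nondecreasing, $\int\tilde e^*f\,d\mu\le0$. The orthogonality relations now give
\[
\int\tilde e\,d\mu=\E[e\sgn x]=\E[ee^*]=\E[fe^*]=\int\tilde e^*f\,d\mu\le0 .
\]

\emph{Step 2: the signs of $\tilde e$.} Both $f$ and $x-f$ are nondecreasing and nonconstant, so $B=\Cov(f,\xi)/\Cov(x,\xi)\in(0,1)$. Hence $\tilde e\to\infty$ as $x\to\infty$. If $A\le0$, then $\tilde e/x$ is nonincreasing on $(0,t]$ and $\tilde e$ is increasing on $[t,\infty)$. If $A>0$, then $\tilde e$ is negative on $(0,t]$ and convex on $[t,\infty)$. In either case there are $0\le x_1\le x_2<\infty$ such that $\tilde e\le0$ on $(x_1,x_2)$ and $\tilde e\ge0$ elsewhere on $(0,\infty)$. Since $\int\tilde e\xi\,d\mu=0$, we have $x_1<x_2$.

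\emph{Step 3: conclusion.} Let $\ell_0+\ell_1\xi$ be the chord of $g$ through $\xi(x_1)$ and $\xi(x_2)$. Convexity and $g(0)=0$ give $\ell_0\le0$. The product $\tilde e\,\{g(\xi)-\ell_0-\ell_1\xi\}$ is nonnegative, and is positive for large $x$. Therefore
\[
\E[e\,g(\xi)]=\int\tilde e\,g(\xi)\,d\mu>\ell_0\int\tilde e\,d\mu\ge0 .
\]

For the last claim, return to the right-convex $f$. We have
\[
A\Cov(x,\xi)=\int f\rho\,d\mu\int x\xi\,d\mu-\int x\rho\,d\mu\int f\xi\,d\mu .
\]
This is negative by Chebyshev's inequality under $x\xi\,d\mu$, because $f/x$ is strictly increasing and $\rho/\xi$ is strictly decreasing.
\end{proof}

\subsection{Monotonicity in the omitted variance}

The idea is to hold the fitted model fixed and to let the omitted variance grow, while adjusting the true coefficients so that the score equations continue to hold. In the next theorem, $y$ is a Gaussian predictor, $z$ is the omitted variance, and $D$ is the amount of additional evidence on $Y$ supplied by descendants.

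\begin{teo}\label{th:monotone}
Fix $m\in\mathbb R$, $Q>0$ and $D\ge0$. For $z\ge0$ and $a,b\in\mathbb R$, let
\[
y\sim N(m,Q),\qquad \PP(Y=1\mid y)=F_z(a+by),\qquad T\mid y,Y\sim N(y+sD/2,\,D).
\]
For each $z$ there is exactly one pair $(a,b)$ such that
\begin{equation}\label{eq:score}
\E[Y-\sigma(T)]=\E[T(Y-\sigma(T))]=0 ,
\end{equation}
and for $z=0$ this pair is $(0,1)$. The resulting risk $\mathcal R(z)=\E e^{-sT}$ is continuous and strictly decreasing, with $\mathcal R(0)=1$.
\end{teo}
\begin{proof}
Write $P(y)=F_z(a+by)$, and define the smoothing operator
\[
Kg(y)=e^{-D/8}\cosh(y/2)\,\big(\phi_D*(g\sech(\cdot/2))\big)(y).
\]
For $D>0$ we have $\phi_D(x\mp D/2)=\phi_D(x)e^{\pm x/2-D/8}$, from which
\begin{equation}\label{eq:K}
\E[(Y-\sigma(T))g(T)\mid y]=(P(y)-\sigma(y))\,Kg(y).
\end{equation}
This also holds for $D=0$, when $K$ is the identity. Thus \eqref{eq:score} says that $P-\sigma$ is orthogonal to $K1$ and $K\iota$ under the law of $y$. By \eqref{eq:risk},
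\[
1-\mathcal R=2\,\E[(P-\sigma)(y)\,K\!\sinh(y)].
\]
We repeatedly use the following consequence of the monotonicity of $L\iota/L1$, for a smoothing operator $L$:
\begin{itemize}
\item[$(*)$] a nonzero function with at most one sign change cannot be orthogonal to both $L1$ and $L\iota$ under a positive density.
\end{itemize}

\emph{Step 1: the solution curve.} For fixed $z$, the difference of two functions of the form $F_z(a+by)$ changes sign at most once. By $(*)$ the solution is unique, and for $z=0$ it is $(0,1)$. The Jacobian of \eqref{eq:score} in $(a,b)$ is nonsingular, by $(*)$ applied to $F_z'(a+by)$ times an affine function. So the set of $z$ that admit a solution is open in $[0,\infty)$.

It is also closed. Otherwise there would be solutions with $z$ bounded and $|(a,b)|\to\infty$. Along a subsequence, $P$ would converge almost everywhere to the indicator of a half-line, or to $0$ or $1$. The limit of $P-\sigma$ would contradict $(*)$. Hence a solution exists for every $z\ge0$, and it is continuously differentiable in $z$.

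For $z>0$, Jensen's inequality gives $0<F_z'<F_z(1-F_z)$, so $\logit F_z$ has slope in $(0,1)$. If $b\le1$, then $\logit P(y)-y$ is strictly decreasing, against $(*)$. So $b>1$.

Let a dot denote the derivative in $z$ along the curve. By the heat equation,
\[
\dot P(y)=\tfrac12F_z''(a+by)+(\dot a+\dot by)F_z'(a+by).
\]
This function is orthogonal to $K1$ and $K\iota$, and $-\dot{\mathcal R}=2\E[\dot P\,K\!\sinh]$.

Lemma~\ref{lem:cov} does not apply yet. The link is symmetric about $y=-a/b$, whereas $K1$, $K\iota$ and $K\!\sinh$ are symmetric about zero. The next steps show that revealing a suitable part of the omitted variance aligns the two centres. By the symmetry $(y,Y,T)\mapsto(-y,1-Y,-T)$ we may take $m\ge0$. If $m=0$, uniqueness gives $a=0$. In Steps 2 and 3, let $m>0$.

\emph{Step 2: $a>0$ for $z>0$.} Suppose that $a=0$ at some $z\ge0$. Apply the last claim of Lemma~\ref{lem:cov} with density proportional to $\phi_Q(y-m)F_z'(by)K1(y)$, with $f(y)=(F_z''/F_z')(by)$, and with
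\[
\xi=K\iota/K1=y+Dk_D'/k_D .
\]
The hypotheses hold by Lemma~\ref{lem:shape}. In particular $f'$ is bounded, as it lies in $[f'(0),0]$. Here $e=f+2\dot a+2\dot by$, so $\dot a=-A/2>0$. Thus $a$ starts at zero and has a positive derivative at each of its zeros, which proves the claim.

\emph{Step 3: $abQ<mz$ for $z>0$.} Let $\eta=a+by+\sqrt z\,Z$, with $Z$ standard normal and independent of $y$. We can take $\PP(Y=1\mid y,\eta)=\sigma(\eta)$, with $T$ independent of $\eta$ given $(y,Y)$. Then $\eta\sim N(\alpha,v)$, with $\alpha=a+bm>0$ and $v=b^2Q+z$. Regressing $y$ on $\eta$ gives $y=y_0+\gamma\eta+\zeta$, where $\zeta$ is a centred Gaussian variable independent of $\eta$, and
\[
\gamma=bQ/v\in(0,1),\qquad y_0=(mz-abQ)/v .
\]
The computation behind \eqref{eq:K}, with $y-y_0$ in place of $y$, gives
\[
\E[Y-\sigma(T-y_0)\mid\eta]=\frac{e^{-D/8}}{2\cosh(\eta/2)}\,
\E_\zeta\Big[\sinh\Big(\frac{(1-\gamma)\eta-\zeta}2\Big)\,k_D(\gamma\eta+\zeta)\Big].
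\]
This is an odd function of $\eta$. For $\eta>0$, the last expectation exceeds
\[
\E_\zeta[\sinh(-\zeta/2)k_D(\gamma\eta+\zeta)]
=\E_\zeta\big[\sinh(\zeta/2)\{k_D(\gamma\eta-\zeta)-k_D(\gamma\eta+\zeta)\};\ \zeta>0\big],
\]
which is nonnegative because $k_D(x)$ decreases in $|x|$. Since $\alpha>0$, it follows that $\E[Y-\sigma(T-y_0)]>0=\E[Y-\sigma(T)]$. Hence $y_0>0$.

\emph{Step 4: alignment.} Fix $z>0$. Put $z_1=abQ/m$ if $m>0$, and $z_1=0$ if $m=0$. By Steps 2 and 3, $z_1\ge0$ and $z_2=z-z_1>0$. Let $x=a+by+\sqrt{z_1}\,Z$, which is Gaussian with nonnegative mean. The choice of $z_1$ makes the regression of $y$ on $x$ pass through the origin: $\E[y\mid x]$ equals $mx/(a+bm)$ if $m>0$, and $x/b$ if $m=0$. Therefore $Lg(x)=\E[Kg(y)\mid x]$ is a smoothing operator.

Gaussian integration by parts gives
\[
\E[xF_{z_2}'(x)\mid y]=(a+by)F_z'(a+by)+z_1F_z''(a+by).
\]
Consequently $\dot P(y)=\E[\psi(x)\mid y]$, where
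\[
\psi=C_2F_{z_2}''+(C_0+C_1x)F_{z_2}',\qquad C_1=\dot b/b,\quad C_0=\dot a-aC_1,\quad C_2=\tfrac12-z_1C_1 .
\]
Under the law of $x$, the function $\psi$ is orthogonal to $L1$ and $L\iota$, and $-\dot{\mathcal R}=2\E[\psi\,L\!\sinh]$.

If $C_2\le0$, then $C_1>0$ and $\psi/F_{z_2}'$ is strictly increasing, which contradicts $(*)$. So $C_2>0$. Now apply Lemma~\ref{lem:cov}, with the density of $x$ reweighted by the even function $F_{z_2}'L1$, and with
\[
f=F_{z_2}''/F_{z_2}',\qquad \xi=L\iota/L1,\qquad g(\xi)=L\!\sinh/L1,\qquad e=\psi/(C_2F_{z_2}').
\]
Its hypotheses hold by Lemma~\ref{lem:shape}. We obtain $\E[\psi\,L\!\sinh]>0$, that is, $\dot{\mathcal R}<0$.
\end{proof}

\subsection{Characterization of the sign}

We can now state the main result.

\begin{teo}\label{th:sign}
Let $(\bX,Y)$ follow Definition~\ref{def:model}, and let $S$ be informative.
\begin{enumerate}
\item If $0\le\delta_S<\tau_S^2$, then $R(S)<1$. In particular, this holds if $S$ omits a parent of $Y$ and contains no descendant of $Y$.
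\item If $\delta_S=\tau_S^2$, then $R(S)=1$. In particular, this holds if $S\supset\PA$.
\item If $\delta_S>\tau_S^2$ and $\PP(Y=1)=1/2$, then $R(S)>1$.
\end{enumerate}
\end{teo}
\begin{proof}
Part 2 follows from \eqref{eq:odds}. For the other parts, we use only that $\eta$ is $\alpha+u^\top\bar\bW$ plus independent $N(0,\tau^2)$ noise, that $\PP(Y=1\mid\bar\bW,\eta)=\sigma(\eta)$, and that $\bar\bX=\bar\bW+s\Sigma_{SS}w/2$. We may therefore vary $w$ freely. The fit varies continuously with it, by the implicit function theorem.

\emph{Step 1: the direction of the fit.} Write $T=m+\theta^\top\bar\bX=T^\circ+sD/2$, where $T^\circ=m+\theta^\top\bar\bW$, and set
\[
q=\Var T^\circ=\langle\theta,\theta\rangle,\qquad r=\Cov(T^\circ,\eta)=\langle\theta,u\rangle,\qquad D=\langle\theta,w\rangle .
\]
We have
\[
\E[Y-\sigma(T)\mid\bar\bW,\eta]=\sigma(\eta)\sigma(-T^\circ-D/2)-\sigma(-\eta)\sigma(T^\circ-D/2).
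\]
Gaussian integration by parts turns the score equation $\E[\bar\bX(Y-\sigma(T))]=0$ into
\begin{equation}\label{eq:stein}
C\theta=Au+Bw,
\end{equation}
where
\[
A=\E[(Y-\sigma(\eta))(Y-\sigma(T))],\qquad B=\E[Y(Y-\sigma(T))],\qquad C=\E\sigma'(T).
\]
All three constants are positive. Hence $\delta\ge0$ implies $r>0$ and $D\ge0$. We also note the following fact.
\begin{itemize}
\item[$(\dagger)$] If $T^\circ-\eta$ is $N(0,D)$ and independent of $\eta$, then $\delta=\tau^2$.
\end{itemize}
Indeed, Bayes' rule then gives $\E[Y\mid\eta,T]=\sigma(T)$, so that $A=B=C$ and $\theta=u+w$. Thus $v=r=\langle u,u\rangle+\delta$.

\emph{Step 2: proof of part 1.} Let $\Delta=q-D-r^2/v$. If $\Delta\ge0$, put $Q=q-D>0$. The Gaussian pair $(T^\circ,\eta)$ can then be realized as
\[
T^\circ=y+\sqrt D\,Z,\qquad \eta=a+by+\sqrt z\,Z',\qquad b=r/Q,\quad z=v\Delta/Q,
\]
where $y\sim N(m,Q)$ and the standard normals $Z,Z'$ are independent. This is the setting of Theorem~\ref{th:monotone}, and \eqref{eq:score} holds. So $\Delta>0$ implies $R(S)<1$. If $\Delta=0$, the theorem gives $\eta=y$, and then $\delta=\tau^2$ by $(\dagger)$.

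Now replace $w$ by $tw$, for $t\in[0,1]$. Along this path the offset stays in $[0,\tau^2)$, so $\Delta$ never vanishes. At $t=0$, the vector $\theta$ is proportional to $u$, and $\Delta=q\tau^2/v>0$. Hence $\Delta>0$ at $t=1$.

\emph{Step 3: the log-odds given $T$.} Suppose that $r\ne0$, with no condition on $\delta$. Applying \eqref{eq:odds} to the single covariate $T$ shows that the log-odds given $T=t$ are
\begin{equation}\label{eq:oddsT}
\Lambda(t)=\alpha+\frac{r+D}q(t-m)+H_{v-r^2/q,\,\kappa}\Big(\alpha+\frac rq(t-m)\Big),\qquad
\kappa=v-\frac{r(r+D)}q .
\end{equation}
If $\theta$ is proportional to $u$, then $\kappa=\tau^2-\delta$.

In general, $\kappa=0$ implies $\delta=\tau^2$. Indeed, $\Lambda$ is then affine, so the score equations force $\Lambda(t)=t$. This gives $\alpha=m$ and $q=r+D$, and hence $r=v$. Thus $(\dagger)$ applies.

\emph{Step 4: proof of part 3.} The condition $\PP(Y=1)=1/2$ means that $\alpha=0$, and then $m=0$ by symmetry. Suppose that $r\kappa\ne0$. By Lemma~\ref{lem:shape}, $\Lambda$ is odd, and $\Lambda(t)/t$ is strictly increasing in $|t|$ if $r\kappa>0$ and strictly decreasing if $r\kappa<0$. The even function $t\{\sigma(\Lambda(t))-\sigma(t)\}$ has mean zero under the law of $T$. It therefore changes sign exactly once in $|t|$, and ends with the sign of $r\kappa$. As $\sinh(t)/t$ increases in $|t|$, \eqref{eq:risk} gives
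\begin{equation}\label{eq:balanced}
\sgn(1-R(S))=\sgn(r\kappa)\qquad\text{when }\alpha=0 .
\end{equation}
Let $\delta>\tau^2$, and move $w$ along a straight line to its projection on $u$. The offset does not change, so $r>0$ and $\kappa\neq0$ throughout. At the end $\theta$ is proportional to $u$, and $\kappa=\tau^2-\delta<0$. Hence $\kappa<0$ at the start as well, and $R(S)>1$.
\end{proof}

Without descendants, the Pearson risk measures how much has been omitted. In the next statement, the covariates outside $S$ may be unobserved, and $\Phi$ is the standard normal distribution function.

\begin{corollary}\label{cor:omitted}
Let $S$ be informative and contain no descendant of $Y$. Let $m$ and $q$ be the mean and variance of $T$, and put $\zeta=\Phi^{-1}(F_q(m))$ and $\varrho=qF_q'(m)/\Phi'(\zeta)$. For fixed $(m,q)$, the map $\tau_S^2\mapsto R(S)$ is a decreasing bijection from $[0,\infty)$ onto $(R_\infty,1]$, where
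\[
R_\infty=e^{q/2}\big\{e^{-m}\Phi(\zeta-\varrho)+e^{m}\Phi(-\zeta-\varrho)\big\}.
\]
The fit and its Pearson risk thus determine $\tau_S^2$ and $u$. If the omitted parents are independent of $\bX_S$, then $u$ is the causal coefficient $\bbeta_S$.
\end{corollary}
\begin{proof}
Here $w=0$ and $\theta$ is proportional to $u$. Theorem~\ref{th:monotone} applies with $D=0$, $y=T$, $z=\tau^2$ and $u=b\theta$. It remains to find the limit as $z\to\infty$. The score equations read $F_v(\alpha)=F_q(m)$ and $rF_v'(\alpha)=qF_q'(m)$, while
\[
R(S)=e^{q/2}\{e^{-m}F_v(\alpha-r)+e^mF_v(-\alpha-r)\}.
\]
As $v\ge z\to\infty$, the function $x\mapsto F_v(\sqrt v\,x)$ and its derivative converge uniformly to $\Phi$ and $\Phi'$. So $\alpha/\sqrt v\to\zeta$ and $r/\sqrt v\to\varrho$.
\end{proof}

\begin{remark}
Some assumption on the distribution of the omitted cause is necessary. Let $x$ be centred Gaussian. Let the causal predictor be $x+U$, where $U$ is independent of $x$ and takes the values $0$, $N$, $-N$ with probabilities $1-2\varepsilon$, $\varepsilon$, $\varepsilon$, for some $\varepsilon\in(0,1/2)$. As $N\to\infty$, the regression function tends to $\varepsilon+(1-2\varepsilon)\sigma(x)$. Its logit has derivative
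\[
(1-2\varepsilon)\sigma'(x)\big/\{\varepsilon(1-\varepsilon)+(1-2\varepsilon)^2\sigma'(x)\},
\]
which decreases in $|x|$. The argument for \eqref{eq:balanced} gives $R>1$ in the limit, and hence for large $N$.
\end{remark}

\subsection{Sets with Pearson risk one}

The next theorem deals with the sets whose sign Theorem~\ref{th:sign} leaves open. Its first part separates the contributions of the two classes to $R(S)=\E[Ye^{-T}]+\E[(1-Y)e^T]$.

\begin{teo}\label{th:ones}
\begin{enumerate}
\item Let $S$ be informative with $\delta_S\ge0$. The two equalities $\E[Ye^{-T}]=\PP(Y=0)$ and $\E[(1-Y)e^{T}]=\PP(Y=1)$ both hold if and only if $\delta_S=\tau_S^2$.
\item Replace $\boldsymbol\lambda$ by $t\boldsymbol\lambda$, and fix all parameters other than $(\beta_0,t)$. For Lebesgue-almost every $(\beta_0,t)\in\mathbb R^2$ and all $S$,
\[
R(S)=1\quad\Longleftrightarrow\quad S\supset\PA\ \text{ or $S$ is not informative.}
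\]
\end{enumerate}
\end{teo}
\begin{proof}
1. The equalities say that $\E[(Y-\sigma(T))(1+e^{\mp T})]=0$, so they hold when the model is correct. Conversely, together with the score equations, they make $d=\sigma\circ\Lambda-\sigma$ orthogonal to $1$, $t$, $e^t$ and $e^{-t}$ under the law of $T$.

Suppose that $\delta\ne\tau^2$. Then $r\kappa\neq0$, so $d$ has at most three zeros, by \eqref{eq:oddsT} and Lemma~\ref{lem:shape}. Let $j\le3$ be its number of sign changes. By Rolle's theorem, a nonzero combination of the first $j+1$ of the four functions has at most $j$ zeros, counted with multiplicity. A combination that vanishes at the $j$ points therefore changes sign exactly there, and is not orthogonal to $d$. This is a contradiction.

2. The implication from right to left follows from \eqref{eq:odds}. Fix $S$ with $u\ne0$ and $\tau^2>0$. These quantities do not depend on $(\beta_0,t)$. The vector $w$ becomes $tw$, and we may use $\alpha$ in place of $\beta_0$. The slope $\theta$ vanishes exactly when
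\[
\Sigma_{SS}^{-1}\Cov(\bX_S,Y)=u\,\E\sigma'(\eta)+tw\Var Y
\]
does. This happens on a set $\Gamma$ that is empty unless $w$ is a nonzero multiple of $u$. In the latter case, $\Gamma$ is the graph of a continuous, nowhere zero function $t_*(\alpha)$.

For $\theta\ne0$, the pair $(\eta,T^\circ)$ is nondegenerate Gaussian. Then $\E[Y-\sigma(T)]$, $A$, $B$, $C$ and $\E e^{-sT}$ are sums of integrals of fixed, exponentially bounded functions against bivariate Gaussian densities. They are therefore real-analytic in $(m,\theta,\alpha,t)$. The Fisher information is nonsingular, so the analytic implicit function theorem shows that $R(S)$ is real-analytic in $(\alpha,t)$ off $\Gamma$.

It suffices to find a point with $R(S)\neq1$ in each component of the complement of $\Gamma$. One component contains the line $t=0$, where $R(S)<1$ by Theorem~\ref{th:sign}. The other, if it exists, contains a point $(0,t)$ beyond $t_*(0)$. There $tw$ is a negative multiple of $u$, and so is $\Sigma_{SS}^{-1}\Cov(\bX_S,Y)$. By \eqref{eq:stein}, $\theta$ is a multiple of $u$. The multiple is negative, because $\theta^\top\Cov(\bX_S,Y)=\Cov(T,\sigma(T))>0$. Hence $r<0$ and $\kappa=\tau^2-t\langle u,w\rangle>0$, and \eqref{eq:balanced} gives $R(S)>1$. A finite union over $S$ completes the proof.
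\end{proof}

\begin{remark}\label{rem:bic}
By \eqref{eq:odds}, the regression on all covariates is exactly logistic, with slope $\bbeta^*=\bbeta+\Sigma^{-1}c$. This extends the classical link between logistic regression and normal discriminant analysis. The support of $\bbeta^*$ is the Markov blanket of $Y$. It has Pearson risk one, and is the smallest set that attains the maximal expected likelihood. With a linear basis, it is therefore the set selected by the BIC step in the population algorithm of \citet{polinelli24}.

Since $c^\top\bbeta^*=c^\top\Sigma^{-1}c$, this set contains a descendant of $Y$ whenever $Y$ has a child. Every such system thus belongs to the exceptional set of distributions allowed by their uniqueness theorem. Theorem~\ref{th:ones} shows how to proceed instead: one should take the \emph{smallest} informative set with Pearson risk one.
\end{remark}

\subsection{Population and empirical algorithms}

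That smallest set can be found without a search over subsets. Let $S_j=\{1,\dots,p\}\setminus\{j\}$.

\begin{teo}\label{th:loo}
Suppose that $\Sigma\bbeta$ has at least two nonzero coordinates. Then $R(S_j)=1$ for every $j\notin\PA$, and $R(S_j)<1$ for every $j\in\PA$ with $0<\beta_j^*/\beta_j\le1$. The identity
\begin{equation}\label{eq:loo}
\PA=\{j:R(S_j)\ne1\}
\end{equation}
holds
\begin{enumerate}
\item at every parameter value, if the errors are independent and no parent of $Y$ shares a child with $Y$;
\item for almost every $(\beta_0,t)$ in the sense of Theorem~\ref{th:ones}, for any graph.
\end{enumerate}
Whenever \eqref{eq:loo} holds, Algorithm~\ref{alg:loo}, applied to $n$ independent observations, returns $\PA$ with probability tending to one.
\end{teo}
\begin{proof}
The assumption makes every $S_j$ informative. If $j\notin\PA$, then $S_j\supset\PA$. Let $j\in\PA$, and write $J=\Sigma^{-1}$. Regressing $W_j$ on the other coordinates gives $u=\bbeta_{-j}-\beta_jJ_{-j,j}/J_{jj}$. As $c_j=0$ and $\bbeta^\top c=0$,
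\[
\tau^2=\beta_j^2/J_{jj},\qquad \delta=-\beta_j(Jc)_j/J_{jj}=\tau^2\,(1-\beta_j^*/\beta_j).
\]
The first assertions now follow from Theorem~\ref{th:sign}.

With independent errors of variances $\omega_k$, we have $(Jc)_j=\lambda_j/\omega_j-\sum_kM_{kj}\lambda_k/\omega_k$. This vanishes for a parent that shares no child with $Y$, so $\beta_j^*=\beta_j$. This proves case 1, and case 2 follows from Theorem~\ref{th:ones}.

Finally, the maximum likelihood estimator is within $O_P(n^{-1/2})$ of the population fit, also under misspecification \citep{white82}. The covariates have Gaussian tails, so $e^{-sT}$ and its gradient in the coefficients have square-integrable local envelopes. A Taylor expansion gives $\widehat R_j-R(S_j)=O_P(n^{-1/2})$ for each $j$, and consistency follows.
\end{proof}

\begin{algorithm}[tb!]
\begin{enumerate}
\item Choose a threshold $\varepsilon_n$ with $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$.
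\item For $j=1,\dots,p$, fit a logistic regression with intercept on all covariates except $X_j$, with fitted linear predictors $\widehat T_{1j},\dots,\widehat T_{nj}$.
\item Compute $\widehat R_j=n^{-1}\sum_{i=1}^n\exp\{-(2y_i-1)\widehat T_{ij}\}$.
\item Return $\{j:|\widehat R_j-1|>\varepsilon_n\}$.
\end{enumerate}
\caption{Leave-one-out algorithm for the causal parents of a logistic target.\label{alg:loo}}
\end{algorithm}

\section{A worked example}\label{sec:example}

Let $X_1$, $X_2$ and $\epsilon_3$ be independent standard normal variables, and let
\[
\PP(Y=1\mid X_1,X_2)=\sigma(\beta_0+X_1+X_2),\qquad X_3=X_1+\lambda Y+\epsilon_3 .
\]
The parents are $X_1$ and $X_2$, and $X_3$ is a common child of $X_1$ and $Y$. Theorem~\ref{th:sign} gives the following table, for every $\beta_0$.
\begin{center}
\begin{tabular}{|l|c|c|l|}\hline
$S$ & $\tau_S^2$ & $\delta_S$ & $R(S)$\\ \hline
$\{1,2\}$, $\{1,2,3\}$ & $0$ & $0$ & $=1$\\
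$\{1\}$, $\{2\}$, $\{1,3\}$ & $1$ & $0$ & $<1$\\
$\{2,3\}$ & $1/2$ & $\lambda/2$ & $<1$ for $0\le\lambda<1$, and $=1$ for $\lambda=1$\\
$\{3\}$ & $3/2$ & $\lambda/2$ & $<1$ for $0\le\lambda<3$, and $=1$ for $\lambda=3$\\ \hline
\end{tabular}
\end{center}
Here $\bbeta^*=(1-\lambda,1,\lambda)$. For $0<\lambda<1$, the BIC step selects $\{1,2,3\}$, while \eqref{eq:loo} gives $\{1,2\}$. At $\lambda=3$, the child alone offsets both omitted causes, and the regression on it is exactly logistic. For $\lambda>3$ and $\beta_0=0$, that regression is overdispersed.

The example also shows that the condition $\delta_S\ge0$ cannot be dropped from Theorem~\ref{th:sign}. At $\lambda=-\E\sigma'(\eta)/\Var Y$, the variables $X_3$ and $Y$ are uncorrelated, so $R(\{3\})=1$. For smaller $\lambda$ and $\beta_0=0$, equation \eqref{eq:balanced} gives $R(\{3\})>1$, although $\delta_S<\tau_S^2$.

Corollary~\ref{cor:omitted} shows how large the effect can be. For $m=0$, numerical quadrature gives $R_\infty\approx0.997$ at $q=1$ and $R_\infty\approx0.95$ at $q=4$. As $q\to\infty$, the bound tends to zero. To see this, note that $\varrho=\sqrt q\,\E e^{-\epsilon_Y^2/2q}$, so $\varrho^2\ge q-\pi^2/3$ by Jensen's inequality, and
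\[
R_\infty=2e^{q/2}\Phi(-\varrho)\le 2e^{\pi^2/6}/(\varrho\sqrt{2\pi}).
\]
Underdispersion is thus substantial when the fitted predictor is strong. When it is weak, the deficit is very small, and any method based on the Pearson risk will need large samples.

\section{Conclusion}\label{sec:conclusion}

In linear Gaussian systems, the Pearson risk of a logistic regression responds to omitted causes in a definite direction, opposite to the one familiar from counts. It falls below one, by an amount that determines the omitted variance. Descendants act through a single offset, which can cancel that variance exactly. The Pearson risk then cannot rule out descendants that are added to the parents, but it does detect the removal of a parent. This leads to an algorithm with $p$ fits.

The sign law is not complete. We conjecture that $R(S)>1$ for every informative $S$ with $\delta_S>\tau_S^2$, but have proved it only for a balanced target. For negative offsets we have only \eqref{eq:balanced} and the almost-everywhere statement of Theorem~\ref{th:ones}. The results also concern linear predictors. With a basis rich enough to represent the true regression function, every set has Pearson risk one by \eqref{eq:risk}, and it would be useful to know how much of the sign law survives for additive models.

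\end{document}
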